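# Uniqueness, Inefficiency and Eradication in the Curing-Rate Game Against SIS Epidemics on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a connected undirected network buys a curing rate at linear cost. She minimizes this expense plus her perceived steady-state infection probability under the N-intertwined mean-field approximation of the SIS epidemic. For nodes who perceive probabilities correctly, we determine all pure Nash equilibria. With edge weights $a_{ij}$ and per-unit costs $c_i$, the equilibrium is unique and endemic if $\sum_{i,j}a_{ij}c_i^{2/3}c_j^{1/3}>1$. Otherwise all equilibria are disease-free, and we list them explicitly.

Two further results concern a common cost and a common probability weighting function $w$. First, if $xw'(x)$ is nondecreasing and $w'$ is bounded away from zero, we determine the worst-case inefficiency of endemic equilibria up to constant factors. In terms of the ratio $\varrho$ of largest to smallest degree, it has order $\sqrt\varrho$ under true perception and order $\varrho$ under Prelec weighting. Second, we determine within a factor $9/4$ the costs at which the cheapest eradication is an equilibrium, in terms of $w$ and the return probabilities of random walk. On $n$-node regular expanders, its total cost can be at most $1$ under true perception, but can be $n^{1-o(1)}$ under Prelec weighting.

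## 1. Introduction

A node that recovers quickly from an infection also protects her neighbors, but she pays for the recovery alone. This externality raises three basic questions about decentralized protection against Susceptible-Infected-Susceptible (SIS) epidemics. Do individual incentives single out one outcome? How costly is that outcome? When do the nodes eliminate the epidemic on their own? For human decision-makers, the answers should also account for the distorted perception of probabilities documented by Kahneman and Tversky (1979).

Omic et al. (2009) formulated the curing-rate game under the N-intertwined mean-field approximation (NIMFA) of Van Mieghem et al. (2009). They derived the existence of a pure Nash equilibrium (PNE) from the convexity of a node's infection probability in her own curing rate; see also Van Mieghem and Omic (2013). They observed that equilibria can be multiple and very inefficient. Hota and Sundaram (2018) regarded this convexity as unavailable in general and passed to the coarser degree-based approximation. There they introduced probability weighting and proved that equilibria exist, under a lower bound on costs in the weighted case. They left open the price of anarchy, with and without weighting.

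Related games with binary protection decisions are studied by Saha et al. (2014), Trajanovski et al. (2015) and Hota and Sundaram (2019). In the inoculation game of Aspnes et al. (2006), the price of anarchy grows with the number of nodes even when degrees are bounded (DiCicco et al., 2023).

We address the three questions under the NIMFA, on arbitrary connected undirected weighted networks.

* **Classification (Theorem 2).** Under true perception and arbitrary costs, one explicit number decides whether there is a unique endemic equilibrium or only disease-free ones. The result also covers the degree-based game with at least two degrees.
* **Inefficiency (Theorem 3).** For a common cost and a common weighting function satisfying Assumption 1, we give matching bounds on the price of anarchy of endemic equilibria. They depend on the degree ratio and not on the size of the network.
* **Eradication (Theorem 4).** For a common cost and any common weighting function, the diagonal of the random walk resolvent determines, within a factor $9/4$, when the cheapest eradication is an equilibrium.

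To our knowledge, none of these three results was previously known for general networks. We do not claim that an equilibrium exists for every weighting function and every cost.

The main idea is to describe a profile by its infection probabilities rather than by its curing rates. In these coordinates, a node's marginal cost of protection is governed by an effective conductance, and the game acquires a monotone structure. We use Dirichlet's principle and Rayleigh monotonicity (Doyle and Snell, 1984), and the uniqueness argument for gross substitutes of Arrow et al. (1959). The cubic form $Q$ below also arises in expansions of the NIMFA near its threshold (Prasse and Van Mieghem, 2020).

## 2. Preliminaries

### 2.1 Nonlinear probability weighting

A *weighting function* is a continuous, strictly increasing bijection $w$ of $[0,1]$. A node perceives the probability $x$ as $w(x)$. She is a *true expectation minimizer* if $w(x)=x$. The following condition is needed only in Section 3.2.

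**Assumption 1.** The function $w$ is continuously differentiable on $(0,1)$, $\omega:=\inf w'>0$, and $\psi(x):=xw'(x)$ is nondecreasing. We write $\psi(1):=\psi(1-)$.

The identity satisfies Assumption 1. So does the function of Prelec (1998),
$$w(x)=\exp(-(-\ln x)^\alpha),\qquad 0<\alpha<1,$$
for which $\omega=\alpha$ and $\psi(x)=\alpha(-\ln x)^{\alpha-1}w(x)$.

A third example is $w(x)=x^\gamma/(x^\gamma+(1-x)^\gamma)$ with $0<\gamma<1$, from the family in Gonzalez and Wu (1999). Here $\psi=\gamma w(1-w)/(1-x)$, and $(\ln\psi)'$ has the sign of $x+\gamma(1-2w)$. This is positive, since $w(x)<x$ whenever $w(x)>1/2$.

### 2.2 N-intertwined mean-field approximation of the SIS epidemic

Let $A=(a_{jk})$ be a symmetric, nonnegative, irreducible $n\times n$ matrix with $n\ge2$. Diagonal entries are allowed. Write $d_j=\sum_k a_{jk}$, $D=\operatorname{diag}(d)$, $L=D-A$ and $\operatorname{vol}=\sum_jd_j$. Inequalities between vectors are coordinatewise.

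Given curing rates $\delta\ge0$, the infection probabilities evolve as
$$\dot x_j=-\delta_jx_j+(1-x_j)p_j(x),\qquad p(x):=Ax. \tag{1}$$
Put $H_\delta=\operatorname{diag}(\delta)-A$.

**Theorem 1** (Lajmanovich and Yorke, 1976; see also Khanafer et al., 2016). *Let $\delta>0$. If $H_\delta$ is positive semidefinite, every trajectory of (1) in $[0,1]^n$ tends to $0$. Otherwise (1) has a unique nonzero stationary state in $[0,1]^n$, which is positive and attracts every nonzero trajectory.*

A positive vector is stationary exactly when $x=T(x)$, where $T_j(x):=p_j(x)/(\delta_j+p_j(x))$. We use the standard comparison principle for this map.

**Lemma 1.** *Let $I$ be a set of nodes, possibly empty. Let $u,v$ be positive vectors with $u_j\le v_j$ for $j\in I$, and with $u_j\le T_j(u)$ and $v_j\ge T_j(v)$ for $j\notin I$. Then $u\le v$.*

**Proof.** Otherwise $t=\min_j v_j/u_j<1$ is attained at some $j\notin I$. Then $v_j\ge T_j(v)\ge T_j(tu)>tT_j(u)\ge tu_j=v_j$, a contradiction. ∎

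Thus every $\delta\ge0$ has at most one positive stationary state. If it exists, we denote it by $x(\delta)$ and call $\delta$ *endemic*. Otherwise we put $x(\delta)=0$ and call $\delta$ *disease-free*.

Fix a node $i$, the rates $\delta_{-i}$, and $y\in(0,1]$. Hold $x_i=y$ and iterate $T$ on the other coordinates, starting from $1$. The iterates decrease to a vector $\xi(y)$ with $\delta_j\xi_j=(1-\xi_j)p_j(\xi)$ for $j\ne i$. If $\xi_j=0$, then $\xi$ vanishes at all neighbors of $j$, so connectivity gives $\xi(y)>0$. By Lemma 1, it is the only positive solution with $\xi_i=y$. Hence node $i$ has infection probability $y$ exactly when her rate is
$$r_i(y):=\frac{1-y}{y}\,p_i(\xi(y)). \tag{2}$$
Since $r_i(1)=0$, disease-free profiles are positive. By Theorem 1, they are precisely the profiles with $H_\delta\succeq0$.

For $x\in(0,1]^n$, define the stochastic matrix $P_{jk}=a_{jk}x_k/p_j(x)$. Let $h^i=h^i(x)$ be the unique solution of
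$$h^i_i=1,\qquad h^i_j=(1-x_j)\sum_kP_{jk}h^i_k\quad(j\ne i). \tag{3}$$
Thus $h^i_j\in[0,1]$ is the probability that the chain $P$, started at $j$, reaches $i$ when each visit to a node $k\neq i$ kills it with probability $x_k$. Set
$$e_i(x)=1-\sum_kP_{ik}h^i_k,\qquad \varphi_i(x)=\frac{p_i(x)}{x_i^2}\bigl[x_i+(1-x_i)e_i(x)\bigr]. \tag{4}$$
These functions are continuous on $(0,1]^n$. Finally, let
$$Q(z)=\sum_{j,k}a_{jk}z_j^2z_k .$$

**Lemma 2.** *The curve $\xi$ is continuously differentiable, with $\dfrac{d\ln\xi_j}{d\ln y}=h^i_j(\xi(y))$ and $r_i'(y)=-\varphi_i(\xi(y))<0$.*

**Proof.** At a solution of $x_j=T_j(x)$ we have $\partial\ln T_j/\partial\ln x_k=(1-x_j)P_{jk}$. These rows have sums below $1$, so the implicit function theorem applies and yields (3). It follows that $d\ln p_i/d\ln y=1-e_i$. Differentiating (2) gives the formula for $r_i'$. ∎

The next lemma is the basis of our results.

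**Lemma 3.** *Let $x\in(0,1]^n$.*

*(a) The function $\varphi_i$ is nondecreasing in $x_j$ for every $j\ne i$.*

*(b) The function $t\mapsto\varphi_i(tx)$ is strictly decreasing on $(0,1]$ and tends to $Q(x)/x_i^3$ as $t\to0$.*

*(c) If $a_{ii}=0$, then $e_i$ is nonincreasing in $x_i$.*

*(d) If $x_i,x_j<1$, then $b_jh^i_j=b_ih^j_i$, where $b_i:=x_i^3\varphi_i(x)/(1-x_i)$.*

**Proof.** For (a) and (c), continuity lets us assume $x_j<1$ for all $j\neq i$. Consider
$$C_i(x)=\min_{u:\,u_i=1}\Bigl\{\frac12\sum_{j,k}a_{jk}x_jx_k(u_j-u_k)^2+\sum_{j\ne i}\frac{x_j^2p_j(x)}{1-x_j}\,u_j^2\Bigr\}.$$
The first-order conditions are (3), so the minimizer is $h^i$ and
$$C_i=\sum_ka_{ik}x_ix_k(1-h^i_k)=x_ip_ie_i .$$
Therefore $\varphi_i=p_i/x_i+(1-x_i)C_i/x_i^3$. Every coefficient in the definition of $C_i$ is nondecreasing in $x_j$, which proves (a). After division by $x_i$, every coefficient is nonincreasing in $x_i$. If $a_{ii}=0$, then $p_i$ does not depend on $x_i$, and (c) follows.

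For (b), note that scaling $x$ does not change $P$. Let $(Z_s)$ be the unkilled chain started at $i$, and let $\tau\geq1$ be its first return time. Then
$$e_i(tx)=\mathbb E\Bigl[1-\prod_{s=1}^{\tau-1}(1-tx_{Z_s})\Bigr].$$
This is concave in $t\in[0,1]$ and vanishes at $0$. It is positive for $t>0$ because $n\ge2$. Hence $e_i(tx)/t$ is positive and nonincreasing, and
$$\varphi_i(tx)=\frac{p_i(x)}{x_i^2}\Bigl[x_i+(1-tx_i)\frac{e_i(tx)}t\Bigr]$$
is strictly decreasing.

As $t\to0$, monotone convergence shows that the bracket tends to $\mathbb E\sum_{s=0}^{\tau-1}x_{Z_s}$. The chain is reversible with respect to $\mu_j=x_jp_j(x)$, so this expectation equals $\sum_j\mu_jx_j/\mu_i=Q(x)/(x_ip_i)$. This proves (b).

For (d), consider the symmetric matrix
$$B_{kl}=\mathbf 1_{\{k=l\}}\frac{x_kp_k}{1-x_k}-a_{kl}x_kx_l$$
indexed by $U=\{k:x_k<1\}$. The vector $h^i$ vanishes outside $U$. By (3) and (4), $Bh^i$ equals $b_i$ at $i$ and vanishes elsewhere. Now compare $\langle h^j,Bh^i\rangle$ with $\langle h^i,Bh^j\rangle$. ∎

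Let $x,x'\in(0,1]^n$, and suppose that $t=\max_jx'_j/x_j>1$ is attained at $i$. Parts (b) and (a) give
$$\varphi_i(x')<\varphi_i(x'/t)\le\varphi_i(x). \tag{5}$$
Since $h^i\le1$, Lemma 2 shows that (5) applies to $x=\xi(y)$ and $x'=\xi(y')$ whenever $y<y'$. Thus **$r_i$ is strictly convex**, and no convexity hypothesis is needed on undirected networks.

For a positive vector $z$, define the *threshold profile* $\delta^z_j=(Az)_j/z_j$. Expanding the square gives
$$\langle u,H_{\delta^z}u\rangle=\frac12\sum_{j,k}a_{jk}z_jz_k\Bigl(\frac{u_j}{z_j}-\frac{u_k}{z_k}\Bigr)^2. \tag{6}$$
So $\delta^z$ is disease-free, and the kernel of $H_{\delta^z}$ is spanned by $z$. A constant $z$ gives the profile $\delta=d$.

**Lemma 4.** *Suppose the nodes other than $i$ use $\delta^z$, with $z$ scaled so that $z_i=1$. Then $\xi(y)\le yz$. As $y\to0$, we have $r_i(y)\to\delta^z_i$ and $r_i'(y)\to-Q(z)$.*

**Proof.** Since $T_j(yz)\le yz_j$ for $j\neq i$, Lemma 1 gives $\xi(y)\le yz$.

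Write $H=H_{\delta^z}$. Any limit point $z'$ of $\xi(y)/y$ satisfies $z'_i=1$ and $(Hz')_j=0$ for $j\ne i$. As $\langle z,Hz'\rangle=0$, also $(Hz')_i=0$, so $z'=z$. By (2), $r_i(y)\to(Az)_i=\delta_i^z$.

For $\beta<1$, let $\tilde z$ be $z$ with all coordinates other than $i$ multiplied by $\beta$. For small $y$ we have $y\tilde z\le\xi(y)\le yz$, with equality in coordinate $i$. By Lemma 3(a,b), all limit points of $\varphi_i(\xi(y))$ lie between $Q(\tilde z)$ and $Q(z)$. Let $\beta\to1$. ∎

## 3. Strategic Choice of Curing Rate

Node $i$ chooses $\delta_i\ge0$ at per-unit cost $c_i>0$ and minimizes
$$J_i(\delta)=w(x_i(\delta))+c_i\delta_i .$$
A profile is a PNE if no node can lower her cost by changing her own rate.

The rates in $[0,r_i(0+))$ correspond bijectively to the infection probabilities $y\in(0,1]$. Any other rate is disease-free and costs at least $c_ir_i(0+)$. Consequently, $\delta$ is a PNE if and only if
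$$J_i(\delta)\le w(y)+c_ir_i(y)\qquad\text{for all } i \text{ and all } y\in(0,1]. \tag{7}$$

**Every disease-free PNE is a threshold profile.** Indeed, if $H_\delta$ were positive definite, any node could lower her rate and remain uninfected. So $H_\delta$ is positive semidefinite and singular, and the Perron–Frobenius theorem provides a positive null vector $z$.

### 3.1 Equilibria without probability weighting

**Theorem 2.** *Let $w(x)=x$, and define*
$$\Theta=\sum_{i,j}a_{ij}\,c_i^{2/3}c_j^{1/3}.$$

1. *If $\Theta>1$, the game has exactly one PNE, and it is endemic. Each equilibrium infection probability is nondecreasing in each cost $c_j$.*
2. *If $\Theta\le1$, every PNE is disease-free. The equilibria are exactly the profiles $\delta^z$ with*
$$Q(z)=1,\qquad z_i\ge c_i^{1/3}\ \text{ for all } i. \tag{8}$$
*There is one if $\Theta=1$, and there are infinitely many if $\Theta<1$. Each satisfies $\sum_ic_i\delta_i\le1$.*

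**Proof.** The function $y+c_ir_i(y)$ is convex, so first-order conditions are sufficient in (7). Write $\bar z_i=c_i^{1/3}$, so that $\Theta=Q(\bar z)$.

*Disease-free equilibria.* By Lemma 4, $\delta^z$ is a PNE exactly when $c_iQ(z)/z_i^3\le1$ for all $i$. After scaling $z$ so that $Q(z)=1$, this is (8). The function $Q$ is strictly increasing and unbounded in each coordinate. Hence (8) has no solution if $\Theta>1$, only the solution $\bar z$ if $\Theta=1$, and infinitely many solutions if $\Theta<1$. Distinct solutions give distinct profiles by (6). Moreover, $\sum_ic_i\delta^z_i\le\sum_iz_i^2(Az)_i=1$.

*Endemic equilibria.* Each $x\in(0,1]^n$ is the stationary state of exactly one profile, namely $\delta_i=(1-x_i)p_i(x)/x_i$. By Lemma 2, this profile is a PNE exactly when
$$c_i\varphi_i(x)\ge1\ \text{ for all } i,\quad\text{with equality whenever } x_i<1. \tag{9}$$
Let $\mathcal S=\{x\in(0,1]^n:c_i\varphi_i(x)\ge1\text{ for all }i\}$.

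If $x\in\mathcal S$, Lemma 3(b) gives $1<c_iQ(x)/x_i^3$ for all $i$. Thus $x_i<Q(x)^{1/3}\bar z_i$, which implies $Q(x)<Q(x)\Theta$. So there is no endemic PNE when $\Theta\le1$.

Now let $\Theta>1$. As $\varepsilon\to0$ we have $c_i\varphi_i(\varepsilon\bar z)\to\Theta$, so $\mathcal S$ is nonempty. By Lemma 3(a), $\mathcal S$ is closed under coordinatewise maxima. By continuity, it has a greatest element $x^*$. If $x_i^*<1$ and $c_i\varphi_i(x^*)>1$, a small increase of $x^*_i$ would stay in $\mathcal S$, again by Lemma 3(a). Hence $x^*$ satisfies (9).

Suppose that another vector $x$ satisfies (9). Then $\max_jx_j^*/x_j>1$, and we let $i$ attain the maximum. Necessarily $x_i<1$, so (5) gives $c_i\varphi_i(x^*)<c_i\varphi_i(x)=1$, a contradiction.

Finally, raising a cost enlarges $\mathcal S$ and therefore cannot lower $x^*$. ∎

**Remark 1.** In the degree-based model of Hota and Sundaram (2018), the stationary equations are $\delta_kx_k=(1-x_k)k\sum_lq_lx_l$, where $q_l>0$ is the probability that a neighbor has degree $l$. Multiplying by $q_k/k$ gives our model with $A=qq^\top$, rates $\delta_kq_k/k$ and costs $kc_k/q_k$. If there are at least two degrees, Theorem 2 therefore classifies the degree based equilibria, with
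$$\Theta=\Bigl(\sum_kq_k^{1/3}(kc_k)^{2/3}\Bigr)\Bigl(\sum_kq_k^{2/3}(kc_k)^{1/3}\Bigr).$$

**Discussion.** True expectation minimizers eradicate the epidemic only when the bill for the entire network is at most the loss of one permanently infected node. With a common cost $c$, the condition is $c\cdot\operatorname{vol}\le1$, whatever the topology.

### 3.2 Endemic equilibria under probability weighting

From now on, $c_i=c$ for all $i$. We measure social cost with the true probabilities:
$$\mathrm{SC}(\delta)=\sum_i\bigl(x_i(\delta)+c\delta_i\bigr),\qquad \mathrm{OPT}=\inf_\delta \mathrm{SC}(\delta).$$
Curing in proportion to degree is a familiar benchmark (Borgs et al., 2010). We need only the following elementary bounds.

**Lemma 5.** *We have $\sum_i\min\{1,cd_i\}\le\mathrm{OPT}\le c\cdot\operatorname{vol}$. The profile $\delta=d$ is a cheapest disease-free profile, and it is socially optimal if $cd_i\le1$ for all $i$.*

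**Proof.** The profile $d$ costs $c\cdot\operatorname{vol}$. If $\delta$ is disease-free, then $\langle\mathbf 1,H_\delta\mathbf 1\rangle\ge0$ gives $\sum_i\delta_i\ge\operatorname{vol}$. If $\delta$ is endemic, symmetry of $A$ gives
$$\mathrm{SC}(\delta)=\sum_ix_i(1-cd_i)+c\sum_{i,j}a_{ij}\frac{x_j}{x_i}\ge\sum_i\bigl[x_i+(1-x_i)cd_i\bigr]\ge\sum_i\min\{1,cd_i\}.\qquad∎$$

Let $\mathrm{PoA}_w(\varrho)$ be the supremum of $\mathrm{SC}(\delta)/\mathrm{OPT}$ over all networks with $d_{\max}/d_{\min}\le\varrho$, all $c>0$, and all endemic PNE $\delta$. Define
$$\Lambda_w(\varrho)=\sup_{0<t\le s<1}\ \min\Bigl\{\frac st,\ \varrho\,\frac{\psi(t)}{\psi(s)}\Bigr\}\in[1,\varrho].$$

**Theorem 3.** *Under Assumption 1, for every $\varrho\ge2$,*
$$\frac1{20}\Lambda_w(\varrho)\le\mathrm{PoA}_w(\varrho)\le1+\Bigl(1+\frac1\omega\Bigr)\Lambda_w(\varrho).$$
*The lower bound already holds for simple unweighted graphs. Moreover:*

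1. *$\Lambda_w(\varrho)=\sqrt\varrho$ for true expectation minimizers;*
2. *$\Lambda_w(\varrho)\asymp\varrho^{1/(1+\gamma)}$ if $\psi(x)\asymp x^\gamma$ near $0$ for some $\gamma\in(0,1]$;*
3. *$\Lambda_w(\varrho)=\varrho$ for every Prelec function.*

**Proof of the upper bound.** Let $x$ be the state at an endemic PNE, and write $\Lambda=\Lambda_w(\varrho)$. By (7), $w'(x_i)\le c\varphi_i(x)$, with equality if $x_i<1$. Hence (4) gives
$$\psi(x_i)\le c\,p_i/x_i. \tag{10}$$
Let $X=\max_jx_j$. At a node attaining $X$, (10) gives $\psi(X)\le cd_{\max}\le c\varrho d_i$. At node $i$, it gives $\psi(x_i)\le cd_iX/x_i$. Together,
$$\psi(x_i)\le cd_i\min\Bigl\{\frac X{x_i},\ \varrho\frac{\psi(x_i)}{\psi(X)}\Bigr\}\le cd_i\Lambda, \tag{11}$$
where the case $X=1$ follows by a limit. In particular, $x_i\le\psi(x_i)/\omega\le cd_i\Lambda/\omega$.

To bound the expense, suppose $x_i<1$; otherwise $\delta_i=0$. We claim that $x_jh^i_j\le x_i$ for all $j$. This is clear if $x_j\le x_i$, and also if $x_j=1$, since then $h_j^i=0$. In the remaining case $x_i<x_j<1$, the first-order conditions give $b_k=x_k^2\psi(x_k)/(c(1-x_k))$ for $k=i,j$. Lemma 3(d) then yields
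$$h^i_j\le b_i/b_j\le(x_i/x_j)^2,$$
which proves the claim.

It follows that $p_ie_i=\sum_ja_{ij}x_j(1-h^i_j)\ge p_i-d_ix_i$. Therefore
$$\psi(x_i)=cx_i\varphi_i\ge c\,\frac{p_ie_i}{x_i}\ge c\,\frac{p_i}{x_i}-cd_i\ge c\delta_i-cd_i .$$
With (11), this gives $x_i+c\delta_i\le cd_i\,[1+(1+1/\omega)\Lambda]$.

Deviating to rate $0$ shows that $c\delta_i\le1$, so also $x_i+c\delta_i\le2$. Thus
$$x_i+c\delta_i\le\min\{1,cd_i\}\,\bigl[1+(1+1/\omega)\Lambda\bigr].$$
Sum over $i$ and apply Lemma 5.

**Proof of the lower bound.** Fix $0<t_0\le s<1$, and put
$$\lambda=\min\Bigl\{\frac s{t_0},\ \varrho\frac{\psi(t_0)}{\psi(s)}\Bigr\},\qquad \ell=\lfloor\varrho/2\rfloor\ge\frac\varrho4,\qquad\varepsilon=\frac s{4\ell}.$$
For a large integer $k$, let $m=\ell k+1$. Take a clique of $m$ *hubs*, indexed by $\mathbb Z_m$. Add $\ell m$ *peripheral nodes* $(a,b)\in\mathbb Z_m\times\{1,\dots,\ell\}$, and join $(a,b)$ to the hubs $a+1,\dots,a+k$.

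Hubs have degree $2\ell k$ and peripheral nodes have degree $k$, so the degree ratio is at most $\varrho$. Automorphisms act transitively on each class, and $\operatorname{vol}=3\ell mk$.

*Step 1: a single node has little influence.* Suppose $x\in(0,1]^{n}$ satisfies $x_j\ge\varepsilon$ for all $j\ne i$. Then $P_{ji}\le1/((k-1)\varepsilon)$. By (3), $\eta:=\max_{j\ne i}h^i_j$ satisfies $\eta\le(1-\varepsilon)\bigl(\eta+1/((k-1)\varepsilon)\bigr)$. Hence
$$\eta\le\frac1{(k-1)\varepsilon^2},\qquad e_i\ge1-\eta. \tag{12}$$

*Step 2: first-order conditions.* Let $x$ equal $s$ on hubs and $t\in[s/(2\ell),s]$ on peripheral nodes. By (12), $\varphi_i=(1+o(1))p_i/x_i^2$ as $k\to\infty$, uniformly in $t$. Here $p_{\rm per}=ks$ and $p_{\rm hub}=\ell k(s+t)$. Therefore
$$F(t):=\frac{w'(t)/\varphi_{\rm per}}{w'(s)/\varphi_{\rm hub}}=(1+o(1))\,\ell\,\frac ts\Bigl(1+\frac ts\Bigr)\frac{\psi(t)}{\psi(s)}.$$
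The main term is at least $2$ at $t=s$ and at most $3/4$ at $t=s/(2\ell)$. For large $k$, continuity gives a $t$ with $F(t)=1$.

Fix this $t$. Set $c=w'(s)/\varphi_{\rm hub}$ and $\delta_j=(1-x_j)p_j/x_j$. Then $w'(x_i)=c\varphi_i(x)$ at every node. For large $k$, the equation $F(t)=1$ also gives
$$\frac st\ge\frac\varrho5\,\frac{\psi(t)}{\psi(s)}.$$
If $t\le t_0$, then $s/t\ge\lambda$. If $t>t_0$, then $\psi(t)\geq\psi(t_0)$. In both cases $s/t\ge\lambda/5$.

*Step 3: $\delta$ is a PNE.* Fix $i$ and $y\in(0,1]$. Let $u_i=y$ and $u_j=x_j/2$ for $j\ne i$. Then $p_j(u)\ge(p_j(x)-1)/2$. For large $k$ we have $x_jp_j(x)\ge4k\varepsilon^2\ge2$, and so
$$\delta_ju_j=\tfrac12(1-x_j)p_j(x)\le\tfrac12\Bigl(1-\frac{x_j}2\Bigr)\bigl(p_j(x)-1\bigr)\le(1-u_j)p_j(u).$$
Thus $u_j\le T_j(u)$, and Lemma 1 gives $\xi_j(y)\ge x_j/2\ge\varepsilon$ for $j\ne i$. By (12), for large $k$ we have $\eta\le1/4$ and $e_i\ge3/4$ along the entire curve $\xi$.

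We show that $y\varphi_i(\xi(y))$ is decreasing. Take $y<y'$, and put $\kappa=y'/y$, $x'=\xi(y')$, $\sigma=\kappa^{1/4}y$ and $e=e_i(x')$. Lemma 2 gives $\xi_j(y)\ge\kappa^{-1/4}x'_j$ for $j\ne i$. Applying parts (a), (b) and (c) of Lemma 3 in turn,
$$\varphi_i(\xi(y))\ge\varphi_i(y,\kappa^{-1/4}x'_{-i})\ge\varphi_i(\sigma,x'_{-i})\ge p_i(x')\,\frac{e+(1-e)\sigma}{\sigma^2}.$$
View the last expression as a function of $\sigma\in(0,1]$. Its logarithm has derivative at most $-2+(1-e)\le-7/4$ with respect to $\ln\sigma$, and its value at $\sigma=y'$ is $\varphi_i(x')$. Hence
$$\varphi_i(\xi(y))\ge(y'/\sigma)^{7/4}\varphi_i(x')=\kappa^{21/16}\varphi_i(x')>\kappa\,\varphi_i(x').$$
Consequently,
$$y\,\frac d{dy}\bigl[w(y)+cr_i(y)\bigr]=\psi(y)-cy\varphi_i(\xi(y))$$
is increasing. It vanishes at $y=x_i$, which is therefore a global minimizer. So (7) holds.

*Step 4: social cost.* Each peripheral node spends $c(1-t)ks/t\ge ck(s/t-1)$, while $\mathrm{OPT}\le3c\ell mk$. Hence
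$$\mathrm{SC}(\delta)/\mathrm{OPT}\ge\max\{1,\ (\lambda/5-1)/3\}\ge\lambda/20 .$$
Take the supremum over $s$ and $t_0$.

**Evaluation of $\Lambda_w$.** Write $R=s/t$. For the identity, $\Lambda_w=\sup_{R\ge1}\min\{R,\varrho/R\}=\sqrt\varrho$.

In case 2, monotonicity of $\psi$ gives $\psi(t)/\psi(s)\le KR^{-\gamma}$ for all $t\le s$ and some constant $K$. Thus $\Lambda_w\le(K\varrho)^{1/(1+\gamma)}$. A fixed small $s$ with $R=\varrho^{1/(1+\gamma)}$ gives the matching lower bound.

For Prelec functions, $\psi(s/\varrho)/\psi(s)\to1$ as $s\to0$, so $\Lambda_w=\varrho$. ∎

**Remark 2.** The restriction to endemic equilibria is necessary. On a single unit edge, Theorem 2 shows that $(\zeta,1/\zeta)$ with $\zeta\ge1$ is a PNE for true expectation minimizers when $c(\zeta+\zeta^2)\le1$. Its ratio to the optimum is $(\zeta+1/\zeta)/2$, which is unbounded although $\varrho=1$. Since $w(y)\ge\omega y$, the same profiles are equilibria under Assumption 1 once $c$ is multiplied by $\omega$. For true expectation minimizers with $c\cdot\operatorname{vol}>1$, the restriction excludes nothing.

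### 3.3 Disease-free equilibria under probability weighting

Here $w$ is an arbitrary weighting function. With $\Pi=D^{-1}A$ the transition matrix of random walk on the network, define
$$G_i(y)=\bigl[(L+yD)^{-1}\bigr]_{ii}=\frac1{d_i}\sum_{t\ge0}\frac{(\Pi^t)_{ii}}{(1+y)^{t+1}},\qquad\theta_i=\inf_{0<y\le1}w(y)\,G_i(y). \tag{13}$$

**Theorem 4.** *Let all nodes have cost $c$ and weighting function $w$.*

1. *If $c\le\min_i\theta_i$, then $\delta=d$ is a PNE and is socially optimal.*
2. *If $c>\frac94\min_i\theta_i$, then $\delta=d$ is not a PNE.*
3. *If $c>\frac94\max_i\theta_i$, then no PNE is disease-free.*

**Proof.** Consider a threshold profile $\delta=\delta^z$ and a node $i$ at which $z$ is smallest. Scale $z$ so that $z_i=1$. Let $g(y)=\delta_i-r_i(y)$ be the rate that $i$ saves by accepting infection probability $y$. By (7), she has no profitable deviation exactly when $cg(y)\le w(y)$ for all $y$. We prove that
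$$g(y)\ge\frac4{9\,G_i(y)},\qquad\text{and}\qquad g(y)\le\frac1{G_i(y)}\ \text{ if } z\equiv1. \tag{14}$$

Define
$$M(y)=\min_{v:\,v_i=1}\Bigl\{\langle v,Lv\rangle+y\sum_{j\ne i}d_jv_j^2\Bigr\}.$$
The variational formula for a diagonal entry of an inverse gives $1/G_i(y)=yd_i+M(y)$. Testing with the indicator of $i$ gives $M(y)\le d_i$.

Put $H=H_\delta$, $u=\xi(y)/y$, and $V_j=\delta_j\xi_j/(1-\xi_j)$ for $j\ne i$. The stationary equations say that $(Hu)_j=-V_ju_j$ for $j\ne i$. Therefore $u$ minimizes the convex form
$$\mathcal E(u)=\langle u,Hu\rangle+\sum_{j\ne i}V_ju_j^2$$
subject to $u_i=1$, and the minimum is $(Hu)_i=\delta_i-(Au)_i$. By (2),
$$g(y)=y\delta_i+(1-y)\,\mathcal E(u). \tag{15}$$

Suppose $z\equiv1$ and $y<1$. Lemma 4 gives $\xi_j\le y$, so $V_j\le yd_j/(1-y)$. Hence $\mathcal E(u)\le M(y)/(1-y)$, and (15) yields $g(y)\le yd_i+M(y)$. This also holds at $y=1$, where $g=d_i$.

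For general $z\ge1$, put $v_j=u_j/z_j$. Then $v_i=1$, and $0<v\le1$ by Lemma 4. By (6), $\langle u,Hu\rangle\ge\langle v,Lv\rangle$. Also,
$$V_ju_j^2\ge y\delta_ju_j^3=y(Az)_jz_j^2v_j^3\ge yd_jv_j^3 .$$
Let $f_j=v_j^{3/2}$. Since $|f_j-f_k|\le\frac32|v_j-v_k|$, we obtain
$$\mathcal E(u)\ge\tfrac49\langle f,Lf\rangle+y\sum_{j\ne i}d_jf_j^2\ge\tfrac49M(y).$$
Finally, $\delta_i=(Az)_i\ge d_i\ge M(y)$. So (15) gives
$$g(y)\ge yd_i+\tfrac49(1-y)M(y)\ge\tfrac59yd_i+\tfrac49M(y)\ge\frac4{9\,G_i(y)}.$$
This proves (14).

When $z\equiv1$, every node is a minimizer of $z$. Thus (14) proves part 2 and the equilibrium claim in part 1. Since $\theta_i\le G_i(1)\le1/d_i$, optimality in part 1 follows from Lemma 5.

Every disease-free PNE is some $\delta^z$. Applying (14) at a minimizer $i$ of $z$ gives $c\le\frac94\theta_i$, which proves part 3. ∎

### 3.4 Comparison of eradication thresholds in degree-regular graphs

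Let $c^*(w)$ be the supremum of the costs at which a disease-free PNE exists, with $\sup\emptyset=0$. Theorem 4 gives
$$\min_i\theta_i\le c^*(w)\le\tfrac94\max_i\theta_i .$$
This determines $c^*(w)$ within a factor $9/4$ on every vertex-transitive graph. For true expectation minimizers, Theorem 2 gives $c^*\cdot\operatorname{vol}=1$ on every network.

**Corollary 1.**

1. *Let the network be $d$-regular, let $\lambda_2$ be the smallest nonzero eigenvalue of $L/d$, and let $w$ be concave on $[0,1/n]$. Then*
$$\tfrac12\,n\,w(1/n)\le c^*(w)\cdot\operatorname{vol}\le\tfrac94\Bigl(1+\frac1{\lambda_2}\Bigr)n\,w(1/n).$$
2. *On the tori $\mathbb Z_m^\nu$ with $\nu$ fixed, $c^*(w)$ stays bounded away from zero as $m\to\infty$ if and only if one of the following holds:*
   * *$\nu=1$ and $\liminf_{y\to0}w(y)/\sqrt y>0$;*
   * *$\nu=2$ and $\liminf_{y\to0}w(y)\ln(1/y)>0$.*

**Proof.** For part 1, test the definition of $M$ with the constant vector and with the indicator of $i$. This gives $dG_i(y)\ge\max\{1/(ny),1/2\}$. Use the first bound and concavity for $y\le1/n$, and the second bound for $y\ge1/n$. Then $d\theta_i\ge w(1/n)/2$.

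The spectral decomposition of $L$ gives $dG_i(y)\le1/(ny)+1/\lambda_2$. Taking $y=1/n$ gives $d\theta_i\le(1+1/\lambda_2)w(1/n)$.

For part 2, return probabilities on the torus are at least those on $\mathbb Z^\nu$, and they agree for $t<m$. By (13), $\theta_i\to\inf_yw(y)G^\infty(y)$, where $G^\infty$ is the corresponding series for $\mathbb Z^\nu$. The classical estimate $(\Pi^{2t})_{00}\asymp t^{-\nu/2}$ shows that $G^\infty(y)$ has order $y^{-1/2}$ for $\nu=1$, order $\ln(2/y)$ for $\nu=2$, and order $1$ for $\nu\ge3$. ∎

**Discussion.** On regular expanders, Prelec weighting raises the total cost up to which the cheapest eradication is an equilibrium from $1$ to order $n\exp(-(\ln n)^\alpha)=n^{1-o(1)}$. The bound on $G_i$ explains why. A node must accept an infection probability of order $1/n$ to save a constant fraction of her expense. A true expectation minimizer considers this risk negligible, while a node who overweights small probabilities does not.

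On rings, Prelec weighting sustains eradication at a per-unit cost independent of the population size. On tori of dimension two or more, it does not.

## 4. Conclusion

For the NIMFA curing-rate game on connected undirected networks, we classified all equilibria of true expectation minimizers. With common costs and perceptions, probability weighting has two opposite effects. Prelec weighting raises the worst-case inefficiency of endemic equilibria from order $\sqrt\varrho$ to order $\varrho$. On regular expanders and rings, it also makes the social optimum an equilibrium at costs far above those at which true expectation minimizers would eradicate the epidemic.

Our arguments use the symmetry of $A$ and the mean-field approximation. They do not cover directed networks or the exact Markov process, and they do not settle the uniqueness of endemic equilibria under weighting.
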